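# An integral test for the rates of constrained convex minimization without a distance bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth convex problems with functional constraints under Slater's condition. The methods considered know the Lipschitz constant $L$ of the gradients and a budget of $k$ oracle calls, but have no bound on the distance $R$ to a solution. Let $\kappa$ be the Slater constant that governs the sequential ascending parameter method of Beck, Ben-Tal, and Tetruashvili. We prove that, up to absolute constants, an objective error $aLR^2/k^2$ and a constraint violation $b(\kappa)LR^2/k^2$ can be guaranteed together if and only if $\int_0^\infty b(\lambda)^{-1/2}d\lambda=O(a)$. This holds for nondecreasing $b$ and for bounds between the orders $LR^2/k^2$ and $LR^2$. Necessity is proved for randomized methods and one constraint in high dimension. Sufficiency is proved by a deterministic method for any number of constraints. Within this range, the best bound on both errors of the form $E_k(1+\kappa)^2LR^2/k^2$ has $E_k$ of order $(\log k)^{2/3}$. If an upper bound $\bar\kappa\in[1,k^3]$ on $\kappa$ is known, the best bound has order $\bar\kappa^{2/3}LR^2/k^2$.

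**Key words.** convex optimization, functional constraints, oracle complexity, lower bounds, adaptivity

**AMS subject classifications.** 90C25, 90C60

## 1. Introduction

We are concerned with the problem

$$t^*=\min\{f(x):\ g_i(x)\le 0,\ i=1,\dots,m,\ x\in X\},\tag{1.1}$$

where $f,g_1,\dots,g_m$ are convex and have $L$-Lipschitz gradients. Write $G=\max_i g_i$. Beck, Ben-Tal, and Tetruashvili [2] solve (1.1) by applying Nesterov's method [7] to $\max\{f-t,G\}$ for an ascending sequence of parameters $t$. Their method, ISAP, has a linear outer rate $\rho$ determined by a Slater point. Put $\kappa=\rho/(1-\rho)$. If $X$ has diameter $\Theta$, ISAP finds an $\varepsilon$-optimal and $\varepsilon$-feasible point in

$$O\Big((1+\kappa)\log(1/\varepsilon)\sqrt{L\Theta^2/\varepsilon}\Big)\tag{1.2}$$

inner iterations [2, Corollary 4.3]. For fixed data, this corresponds to an error of order $(1+\kappa)^2(\log k)^2L\Theta^2/k^2$ after $k$ iterations.

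Nesterov's method alone has a stronger kind of guarantee. It needs neither $\varepsilon$ nor $\Theta$, and its error after $k$ steps is $O(LR^2/k^2)$, where $R$ is the unknown distance from the starting point to a solution. We ask which guarantees of this kind are possible for (1.1). That is, for which numbers $a$ and functions $b$ can $k$ oracle calls produce a point $\hat x\in X$ with

$$f(\hat x)-t^*\le a\,\frac{LR^2}{k^2},\qquad G(\hat x)\le b(\kappa)\,\frac{LR^2}{k^2}\ ?\tag{1.3}$$

Up to absolute constants, and in the range specified in section 2, the answer is exactly those for which

$$\int_0^\infty\frac{d\lambda}{\sqrt{b(\lambda)}}=O(a).\tag{1.4}$$

The dependence on $\kappa$ in (1.2) lies on the borderline of this test. For guarantees of type (1.3), the power $(1+\kappa)^2$ cannot be lowered without losing a power of $k$. The factor $(\log k)^2$ can be reduced to $(\log k)^{2/3}$ and no further. Knowing a bound $\bar\kappa$ on $\kappa$ helps, but a factor $\bar\kappa^{2/3}$ remains.

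Earlier improvements of (1.2) use additional information. On a bounded set, bisection and secant-type searches remove the factor $1+\kappa$; see [2, section 5.1], [8, section 2.3], and [1]. Deng, Lan, and Lin [4] obtain the error $O(LR^2/k^2)$ when $t^*$ is known. For unknown $t^*$ and bounded $X$, they obtain an iteration count of order $(1+\kappa)\log(2+\kappa)/\sqrt\varepsilon$. Zhang and Lan [14] obtain bounds in terms of $R$ with step sizes tuned to the multiplier. For one constraint, their result corresponds to $a=O(\bar\kappa)$ and $b=O(1)$ on $[0,\bar\kappa]$, which is one endpoint of (1.4). Their adaptive variants assume a bounded set. Our lower bound does not conflict with these results, since it concerns errors that scale with the unknown $R$ rather than a prescribed accuracy $\varepsilon$.

The closest lower bounds known to us are those of [13], where a chain construction shows that $t^*$ cannot be approximated without a constraint qualification, and of [3], which measures the cost of an unknown distance in stochastic optimization. In our setting Slater's condition holds and the oracle is exact.

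Section 2 states the two main theorems. The lower bound is proved in section 3, a matching method is given in section 4, and section 5 works out examples.

## 2. Problem formulation

### 2.1. Assumptions

The following two assumptions are in force throughout.

**Assumption A1.** The functions $f,g_1,\dots,g_m$ are convex on $\mathbb R^n$ and have $L$-Lipschitz gradients. The set $X$ is closed and convex and contains the starting point $0$. The minimum in (1.1) is attained.

**Assumption A2.** The minimum $G_{\min}$ of $G$ over $X$ is attained and negative.

Let $x^*$ be the solution of least Euclidean norm, and let $R=\|x^*\|$. Define

$$\kappa=\inf\Big\{\frac{f(x_G)-t^*}{|G_{\min}|}:\ x_G\in X,\ G(x_G)=G_{\min}\Big\}.$$

Thus $\kappa/(1+\kappa)$ is the best rate $\rho$ supplied by [2, Theorem 3.3]. We write $G_+=\max\{G,0\}$ and recall a standard fact.

**Lemma 2.1.** *For every $x\in X$, $f(x)+\kappa G_+(x)\ge t^*$.*

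*Proof.* Only the case $G(x)>0$ needs an argument. The convex combination of $x$ and $x_G$ with weights proportional to $|G_{\min}|$ and $G(x)$ is feasible. Hence $|G_{\min}|(f(x)-t^*)+G(x)(f(x_G)-t^*)\ge0$. Take the infimum over $x_G$. □

An oracle call at any point of $\mathbb R^n$ returns the values and gradients of $f,g_1,\dots,g_m$. A method knows $X$, $L$, and its budget, and it returns a point $\hat x\in X$. Only oracle calls are counted.

### 2.2. Main results

A *profile* for the budget $k$ is a pair $(a,b)$, where $a\ge1$ and

$$b:[0,\infty)\to[1,k^2]\cup\{\infty\}$$

is nondecreasing. The value $b(\kappa)=\infty$ means that no bound on the violation is claimed, and it contributes zero to the integral (1.4). The lower limits on $a$ and $b$ correspond to the optimal unconstrained rate. The upper limit $k^2$ corresponds to a violation of $LR^2$.

**Theorem 2.2 (lower bound).** *Let $(a,b)$ be a profile with $a\le k^2/200$. Suppose that a possibly randomized method makes at most $k$ calls and satisfies (1.3) with probability at least $2/3$ on every problem obeying A1 and A2 with $m=1$ and $X=\mathbb R^n$, for all $n$. Then*

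$$\int_0^\infty b(\lambda)^{-1/2}\,d\lambda\le C_0\,a,\qquad C_0=2\cdot10^{13}.$$

*This remains true if the objective bound in (1.3) is required only when $\kappa=0$.*

**Theorem 2.3 (upper bound).** *Let $(a,b)$ be a profile with $\int_0^\infty b(\lambda)^{-1/2}d\lambda\le a$. There is a deterministic method that makes at most $1003k$ calls and, on every problem obeying A1 and A2, returns $\hat x\in X$ with*

$$f(\hat x)-t^*\le 3a\,\frac{LR^2}{k^2},\qquad G(\hat x)\le10^6\,b(\kappa)\,\frac{LR^2}{k^2}.$$

The constants have not been optimized. The proof of Theorem 2.3 uses A2 only through Lemma 2.1. It therefore also holds with $\kappa$ replaced by the $\ell_1$ norm of any Lagrange multiplier.

## 3. The lower bound

We build problems whose objective rewards a large first coordinate $s$. In one of them, a feasible point with $s=6$ exists. In each of the others, a hidden wall stops the feasible set at a small value of $s$, so that $R$ is small and little violation is allowed. If the integral (1.4) is large, there are too many places for the wall, and $k$ calls cannot inspect them all.

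The basic component is the smoothed maximum of affine functions from [6]. We use random directions as in [12] and a norm term for distant queries as in [5].

By scaling, take $L=1$. Suppose throughout this section that $a\le k^2/200$ and that the integral exceeds $C_0a$.

### 3.1. Choice of scales

Put

$$M=500a/k^2,\qquad r_0=1,\qquad \sigma_0=10^{-7}/k^2,\qquad n_0=2k.$$

**Lemma 3.1.** *There are positive numbers $r_j,\sigma_j$ and positive integers $n_j$, $j=1,\dots,J$, such that*

(a) *$r_j\le r_{j-1}/10$ and $\sigma_j\le\sigma_{j-1}/10$ for $j\ge1$;*

(b) *$5kn_j\sigma_j\le r_j$ for $j\ge0$, and $n_1+\dots+n_J=16k$;*

(c) *$\sigma_1\le2k\sigma_J$ and $6\sigma_0\sqrt k\le r_J$;*

(d) *$b(4M/\sigma_j)\,r_j^2\le10^{-10}$ for $j\ge1$.*

*Proof.* Let $\lambda_i=10^{13+i}a$ for $i\ge0$. The integral over $[0,\lambda_0]$ is at most $\lambda_0=C_0a/2$. Monotonicity of $b$ therefore gives

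$$\sum_{i\ge0}\lambda_i/\sqrt{b(\lambda_i)}>\lambda_0/9.$$

Take the shortest initial segment of this series whose sum is at least $\lambda_0/9$. On this segment $b$ is finite, so $b\le k^2$. Every term before the last is below $\lambda_0/9$. Hence all the $\lambda_i$ in the segment lie in $[\lambda_0,2k\lambda_0]$.

For each such $\lambda$, let $r(\lambda)$ be the largest integer power of ten not exceeding $10^{-5}/\sqrt{b(\lambda)}$. Then

$$r(\lambda)>10^{-6}/\sqrt{b(\lambda)}\ge10^{-6}/k.$$

Among the $\lambda$ with the same $r(\lambda)$, keep only the largest. This retains at least $9/10$ of $\sum\lambda r(\lambda)$, so the retained sum is at least $10^{-7}\lambda_0=10^6a$.

List the retained $\lambda$ in increasing order. For the $j$th one, set $r_j=r(\lambda)$ and $\sigma_j=4M/\lambda$. Properties (a), (c), and (d) follow directly. The numbers

$$\frac{r_j}{5k\sigma_j}=\frac{k\,\lambda\, r(\lambda)}{10^4a}$$

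are each at least $1$ and sum to at least $100k$. Their integer parts thus sum to at least $50k$. Choose nonnegative integers $n_j$ not exceeding them, with sum $16k$, and delete the indices with $n_j=0$. Finally, $5kn_0\sigma_0=10^{-6}\le r_0$. □

### 3.2. The problems

Let $e$ be the first coordinate vector and $s=\langle e,x\rangle$. All the problems have the same objective $f$. It depends only on $s$, vanishes for $s\ge6$, and has derivative $-M\min\{1,(6-s)/3\}$ for $s\le6$. It is convex, nonincreasing in $s$, and $M$-Lipschitz. Its gradient is $1$-Lipschitz because $M\le3$.

Take $18k$ orthonormal vectors $v_{j,i}\perp e$, where $0\le j\le J$ and $1\le i\le n_j$. With $\alpha_j=\sigma_j\sqrt k$, define

$$\begin{aligned}
\ell_{j,i}(x)&=\sigma_j(s-r_j)-\alpha_j\langle v_{j,i},x\rangle-3i\alpha_j^2,\\
w_j(x)&=\sigma_j(s-2r_j),\\
\varphi_0(x)&=\max\{-\sigma_0,\ 3\alpha_0(\|x\|-D)\}.
\end{aligned}$$

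We call $\ell_{j,1},\dots,\ell_{j,n_j}$ the *pieces of chain $j$*, and $w_j$ its *wall*. The number $D\ge1$ is so large that $\varphi_0=-\sigma_0$ at the origin and at the finitely many points named in the proof of Lemma 3.2. The norms of these points do not depend on $n$ or on the choice of the vectors. Set

$$\varphi_{\rm far}=\max\{\varphi_0,\ \max_{j,i}\ell_{j,i}\},\qquad \varphi_j=\max\{\varphi_{\rm far},w_0,w_j\}\quad(1\le j\le J).$$

The problems $P_{\rm far}$ and $P_j$ minimize $f$ subject to $g\le0$, where $g$ is the Moreau envelope of the corresponding $\varphi$:

$$g(x)=\min_p\{\varphi(p)+\tfrac12\|x-p\|^2\}.$$

The minimizer $p$ is the proximal point of $x$. We use the following standard properties.

- The function $g$ is convex, and $\nabla g(x)=x-p\in\partial\varphi(p)$ is $1$-Lipschitz.
- We have $g\le\varphi$, and $g\ge\ell-\|\nabla\ell\|^2/2$ for every affine $\ell\le\varphi$.
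- Increasing $\varphi$ without changing $\varphi(p)$ changes neither $g(x)$ nor $\nabla g(x)$.

**Lemma 3.2.** *All these problems satisfy A1 and A2. Problem $P_{\rm far}$ has $\kappa=0$, and every point satisfying its objective bound in (1.3) has $s>3$. In each $P_j$, every point satisfying the constraint bound in (1.3) has $s\le3$.*

*Proof.* Write $x(s,y)=se+y\sum_{j,i}v_{j,i}$, so that $\|x(s,y)\|^2=s^2+18ky^2$. In every problem $g\ge-\sigma_0$.

In $P_{\rm far}$, the point $x(6,6/\sqrt k)$ has $\varphi_{\rm far}\le0$ and $f=0$. Hence $t^*=0$ and $R^2\le684$. The point $x(6,6/\sqrt k+\sigma_0/\alpha_J)$ has $g=-\sigma_0$ and $f=0$, so $\kappa=0$. If $s\le3$, then

$$f\ge3M/2=750a/k^2>aR^2/k^2.$$

In $P_j$, the inequality $g\ge w_j-\sigma_j^2/2$ shows that feasible points have $s\le2r_j+\sigma_j/2$. Consider

$$p=x\big(2r_j-\sigma_j/2,\ 3r_j/\sqrt k\big).$$

At $p$, each piece of any chain $l$ is at most $2\sigma_lr_j-3\sigma_lr_j\le-\sigma_Jr_j$. The functions $w_0$ and $\varphi_0$ are also at most $-\sigma_Jr_j$ there. By Lemma 3.1(b) and (c), $\sigma_Jr_j\ge\sigma_j^2/2$. Thus $\varphi_j(p)=w_j(p)=-\sigma_j^2/2$, and so $g(p+\sigma_je)\le0$. The point $p+\sigma_je$ has the largest feasible value of $s$ and is therefore optimal. It follows that

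$$R^2\le9r_j^2+162r_j^2\le200r_j^2.$$

At $x_G=x(-\sigma_0/\sigma_j,\sigma_0/\alpha_J)$ we have $g=-\sigma_0$. Since $f$ is $M$-Lipschitz,

$$\kappa\le M(\sigma_0/\sigma_j+3r_j)/\sigma_0\le4M/\sigma_j.$$

By Lemma 3.1(d), the permitted violation is at most $2\cdot10^{-8}/k^2$. However, $s>3$ implies

$$g\ge w_0-\sigma_0^2/2\ge\sigma_0/2=5\cdot10^{-8}/k^2.\qquad\square$$

### 3.3. The wall cannot be found

Now let the $v_{j,i}$ be a uniformly random orthonormal family in $e^\perp$. Runs on different problems use the same vectors and the same random seed.

**Lemma 3.3.** *If $n$ is large enough, then for every method making at most $k$ calls there is $j\ge1$ such that its runs on $P_{\rm far}$ and $P_j$ coincide with probability at least $3/4$.*

*Proof.* We compare both runs with a reference run, in which the vectors of each chain are revealed in order. A chain is *open* at a query if it has an unrevealed vector just before that query.

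Let $x$ be a query with first coordinate $s$. For $j<l$, say that $j$ *beats* $l$ if $s>4r_j$, and that $l$ *beats* $j$ if $s<r_j/2$. If neither beats the other, then $s\in[r_j/2,4r_j]$. These intervals are disjoint, so at most two open chains are unbeaten by open chains. Reveal the next vector of each such chain. Then answer using $f$ and the envelope of $\varphi_{\rm ref}$, the maximum of $\varphi_0$ and all pieces revealed so far.

Call the reference run *good* if $|\langle v,x\rangle|\le\alpha_J$ for every query $x$ with $\|x\|\le4D$ and every vector $v$ unrevealed just before that query. Both the query and the choice of vectors to reveal depend only on the seed and on previously revealed vectors. Given these, each unrevealed vector is uniform on the unit sphere of a subspace of dimension at least $n-18k$. By Chebyshev's inequality and a union bound, the run fails to be good with probability at most

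$$\frac{18k^2\cdot16D^2}{\alpha_J^2(n-18k)}.$$

Choose $n$ so that this is at most $1/8$.

We claim that at each query $x$ of a good run, with proximal point $p$ for $\varphi_{\rm ref}$,

$$\text{all unrevealed pieces and all walls of open chains are at most }\varphi_{\rm ref}(p)\text{ at }p.\tag{3.1}$$

Since $\varphi_{\rm ref}$ is $3\alpha_0$-Lipschitz, $\|x-p\|\le3\alpha_0\le r_J/2$. If $\|x\|>4D$, then $\|p\|\ge3D$ and $\varphi_0(p)\ge2\alpha_0\|p\|$. This exceeds every piece and wall, which proves (3.1) in this case.

Suppose that $\|x\|\le4D$. The inclusion $x-p\in\partial\varphi_{\rm ref}(p)$ gives

$$(1+\nu)p=x-\sum\pi_{j,i}\nabla\ell_{j,i},$$

where $\nu\ge0$, the sum is over revealed pieces, and $0\le\pi_{j,i}\le1$. Consequently $|\langle v,p\rangle|\le\alpha_J$ for a vector that is still unrevealed, and $|\langle v_{j,i},p\rangle|\le2\alpha_j$ for one that has just been revealed.

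Let $s'$ be the first coordinate of $p$, and put $u_j=\sigma_j(s'-r_j)$. The unrevealed pieces and the wall of chain $j$ are at most $u_j$ at $p$. If piece $i$ of chain $j$ has just been revealed, then

$$\ell_{j,i}(p)\ge u_j-(3i+2)\alpha_j^2.$$

The right-hand side is at least the value at $p$ of every later piece of that chain. It is also at least $w_j(p)=u_j-\sigma_jr_j$, because $(3i+2)\alpha_j^2\le5n_jk\sigma_j^2\le\sigma_jr_j$. This proves (3.1) for the unbeaten open chains.

Next, if $j$ beats $l$, then $w_j(p)>u_l$. Indeed, when $j<l$ we have $s'>3r_j$, and

$$w_j(p)>\sigma_js'/3>\sigma_ls'>u_l.$$

When $j>l$ we have $s'<r_l$, and

$$u_l<\sigma_j(s'-r_l)<w_j(p).$$

Start from a beaten open chain $l$ and pass repeatedly to an open chain that beats the current one. The value $u$ strictly increases, so we reach an unbeaten open chain $j$ with $u_l<w_j(p)\le\varphi_{\rm ref}(p)$. This completes the proof of (3.1).

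By (3.1) and induction on the queries, a good reference run coincides with the run on $P_{\rm far}$. It also coincides with the run on $P_j$ if chains $0$ and $j$ stay open. Chain $0$ always stays open, since $n_0=2k$. At most $2k$ vectors are revealed in total, so

$$\sum_{j=1}^Jn_j\Pr(\text{chain }j\text{ is fully revealed})\le2k.$$

As $\sum_{j\ge1}n_j=16k$, one of these probabilities is at most $1/8$. That index $j$ has the required property. □

*Proof of Theorem 2.2.* Suppose that the integral exceeds $C_0a$, and take $j$ from Lemma 3.3. By Lemma 3.2, the output on $P_{\rm far}$ has $s>3$ with probability at least $2/3$. The output on $P_j$ has $s\le3$ with probability at least $2/3$. The two outputs thus differ with probability at least $1/3$, contradicting Lemma 3.3. □

## 4. A matching method

The method first estimates $t^*$ and then solves one scaled subproblem of the type used in [2]. The estimate comes from an affine lower bound on $f$ over the feasible set. Since $R$ is unknown, this bound must have a small slope. We search for it with a descending sequence of penalty parameters, arranged so that work spent on a wrong parameter still reduces the slope.

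### 4.1. The inner method

We use the dual averaging form of Nesterov's method [9, 10]. Its properties are standard, and Appendix A gives a proof.

**Lemma 4.1.** *Let $h$ be the maximum of finitely many convex functions with $L_h$-Lipschitz gradients. Let $c\in\mathbb R^n$, $N\ge1$, and $A=N(N+1)/(4L_h)$. With $N$ oracle calls one can find $x\in X$ and an affine function $\ell$, with $\ell\le h$ on $X$, such that*

(a) *$h(x)+\frac A2\|\nabla\ell\|^2\le\ell(c)$;*

(b) *$h(x)\le h(u)+\|u-c\|^2/(2A)$ for all $u\in X$;*

(c) *if $u$ minimizes $h$ over $X$, then $\|x-u\|\le\|c-u\|$ and $A\|\nabla\ell\|\le2\|c-u\|$.*

For $\Lambda\ge1$, let $h_\Lambda=f+\Lambda G_+$. Lemma 4.1 applies to it with $L_h=2\Lambda L$.

### 4.2. Certificates and trials

A *certificate at scale* $(\Lambda,r)$ is a triple $(x,\ell,\gamma)$ in which $x\in X$, the function $\ell$ is affine and at most $f$ on the feasible set, and

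$$\|x\|\le12r,\qquad\|\nabla\ell\|\le\gamma,\qquad h_\Lambda(x)-\ell(x)\le12\gamma r,\qquad\Lambda G_+(x)\le12\gamma r.\tag{4.1}$$

A *trial* of length $N$ at scale $(\Lambda,r)$ may be supplied with an old certificate $(\bar x,\bar\ell,\bar\gamma)$. This must have $\bar\gamma>0$ and a scale $(\bar\Lambda,\bar r)$ with $\bar\Lambda\ge\Lambda$ and $0<\bar r\le r/24$. In that case

$$\|\bar x\|\le r/2,\qquad h_\Lambda(\bar x)-\bar\ell(\bar x)\le\bar\gamma r/2,\qquad\Lambda G_+(\bar x)\le\bar\gamma r/2,\tag{4.2}$$

and we set

$$\theta=4r/\bar\gamma,\qquad c=\bar x-\theta\nabla\bar\ell.$$

Without an old certificate, set $c=0$ and $1/\bar\gamma=0$.

The trial applies Lemma 4.1 to $h_\Lambda$ with center $c$ and obtains $(x,\ell)$. It *passes* if $(x,\ell,12r/A)$ satisfies (4.1) and, when there is an old certificate,

$$h_\Lambda(\bar x)-h_\Lambda(x)\le2\bar\gamma r.\tag{4.3}$$

Including the evaluation at $x$, a trial uses at most $2N$ calls.

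**Lemma 4.2.** *If $\Lambda\ge2\kappa$ and $r\ge R$, the trial passes.*

*Proof.* By Lemma 2.1, $x^*$ minimizes $h_\Lambda$ over $X$. Also $\|c-x^*\|\le6r$. Put $\gamma=12r/A$. Lemma 4.1(c) gives $\|x\|\le7r$, $\|x-c\|\le12r$, and $\|\nabla\ell\|\le\gamma$. Part (a) then gives

$$h_\Lambda(x)-\ell(x)\le\ell(c)-\ell(x)\le12\gamma r.$$

By Lemma 2.1 and part (b),

$$\tfrac12\Lambda G_+(x)\le h_\Lambda(x)-t^*\le18r^2/A=\tfrac32\gamma r.$$

This proves (4.1). If there is an old certificate, (4.2) yields

$$h_\Lambda(x)\ge t^*\ge\bar\ell(x^*)\ge\bar\ell(\bar x)-\tfrac32\bar\gamma r\ge h_\Lambda(\bar x)-2\bar\gamma r.\qquad\square$$

The next lemma is the key to the sharp bound. It shows that progress at different scales adds up, whether or not $\Lambda$ and $r$ are correct guesses. Its averaging step is in the spirit of Wolfe's conjugate subgradient method [11].

**Lemma 4.3.** *Every passing trial yields, without further calls, a certificate at scale $(\Lambda,r)$ with*

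$$\frac1\gamma\ge\frac1{\bar\gamma}+\frac{N^2}{192L\Lambda r}.\tag{4.4}$$

*Proof.* Since $A\ge N^2/(8\Lambda L)$, it suffices to obtain $1/\gamma\ge1/\bar\gamma+A/(24r)$. If there is no old certificate, or if $A\ge6\theta$, the certificate $(x,\ell,12r/A)$ does this.

Otherwise, put $p=\nabla\bar\ell$, $q=\nabla\ell$, and $\delta=h_\Lambda(\bar x)-\ell(\bar x)\ge0$. Lemma 4.1(a) and (4.3) imply

$$\delta+\theta\langle p,q\rangle+\tfrac A2\|q\|^2\le2\bar\gamma r=\tfrac12\theta\bar\gamma^2.$$

Let $\omega=A/(A+\theta)$ and $\ell'=(1-\omega)\bar\ell+\omega\ell$. Then $\ell'\le f$ on the feasible set, and

$$\begin{aligned}
\|\nabla\ell'\|^2&=(1-\omega)^2\|p\|^2+\frac{2\omega(1-\omega)}\theta\Big(\theta\langle p,q\rangle+\frac A2\|q\|^2\Big)\\
&\le(1-\omega)\Big(\bar\gamma^2-\frac{2\omega\delta}\theta\Big).
\end{aligned}$$

This gives both $\omega\delta\le2\bar\gamma r$ and

$$\|\nabla\ell'\|\le\gamma:=\bar\gamma/\sqrt{1+A/\theta}.$$

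As $A<6\theta$, we have $\bar\gamma\le3\gamma$. By (4.2),

$$h_\Lambda(\bar x)-\ell'(\bar x)\le\bar\gamma r/2+\omega\delta\le12\gamma r.$$

The remaining conditions in (4.1) also follow from (4.2). Thus $(\bar x,\ell',\gamma)$ is a certificate. Finally, $\sqrt{1+u}\ge1+u/6$ on $[0,6]$, so $1/\gamma\ge1/\bar\gamma+A/(24r)$. □

### 4.3. The method

Let $(a,b)$ satisfy the hypothesis of Theorem 2.3. Put $\mu=L/k^2$ and $I=\lceil\log_{24}k\rceil$. For $0\le i\le I$, define

$$\lambda_i=\sup\{\lambda\ge0:\ b(\lambda)\le24^{2i}\},\qquad\Lambda_i=2\max\{a,\lambda_i\},$$

where $\sup\emptyset=0$. The sequence $\Lambda_i$ is nondecreasing, and $\lambda_i\le24^ia$. Interchanging sum and integral gives $\sum_i24^{-i}\lambda_i\le\frac{24}{23}\int_0^\infty b^{-1/2}$. Hence

$$\sum_{i=0}^I24^{-i}\Lambda_i\le5a,\qquad\Lambda_I\le48ka.\tag{4.5}$$

The *size* of a certificate at scale $(\Lambda,r)$ is $\max\{r,\gamma/(a\mu)\}$.

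**Algorithm DP (descending penalty).**

- **Initialization.** Apply Lemma 4.1 to $h_{\Lambda_I}$ with $c=0$ and $N=1$. Let $B_0$ be the least $r\ge0$ for which $(x,\ell,12r/A)$ is a certificate at scale $(\Lambda_I,r)$. Record this certificate. If $B_0=0$, go to the final step.
- **Sweeps.** For $B=B_0,2B_0,4B_0,\dots$, perform a sweep, starting with no old certificate. Stop as soon as the sweeps have used $1000k$ calls in total.

  A sweep consists of stages $i=I,I-1,\dots,0$. Stage $i$ runs trials of lengths $1,2,4,\dots$ at scale $(\Lambda_i,24^{-i}B)$ until one fails. All trials in a stage use the same old certificate, namely the last one produced in an earlier stage of this sweep, if any. After each passing trial, record the certificate from Lemma 4.3.
- **Final step.** Choose a recorded certificate $(\bar x,\bar\ell,\bar\gamma)$ of least size $S$, and set
$$t=f(\bar x)-25a\mu S^2.$$
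Apply Lemma 4.1 to $\max\{(f-t)/a,\,G\}$ with $L_h=L$, $c=0$, and $N=k$. Return the resulting point $\hat x$.

The algorithm makes at most $1003k$ calls.

### 4.4. Convergence analysis

**Lemma 4.4.** *If $b(\kappa)<\infty$, then $S\le48\sqrt{b(\kappa)}\,R$.*

*Proof.* Let $i_*=\lceil\log_{24}\sqrt{b(\kappa)}\rceil\le I$ and $B_*=24^{i_*}R$. It suffices to show $S\le2B_*$. We have $\Lambda_I\ge\Lambda_{i_*}\ge2\kappa$, so Lemma 4.2 gives $B_0\le R$. If $B_0=0$, then $S=0$. Assume that $B_0>0$ and, for a contradiction, that $S>2B_*$.

A sweep with $B\ge B_*$ never finishes, because no trial in its stage $i_*$ can fail. All sweeps therefore have $B\le2B_*$. By (4.5), the initial certificate has

$$\gamma=48\Lambda_ILB_0\le2304\,kaLB_0.$$

Its size is at most $2304k^3B_0$, and this exceeds $2B_*$. So there are at most $1+\log_2(2304k^3)$ sweeps.

Fix a sweep, possibly the interrupted last one. Let $N_i$ be the length of its last passing trial in stage $i$, with $N_i=0$ if there is none. Counting failed and interrupted trials, the sweep uses at most

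$$8\sum_iN_i+2(I+1)$$

calls. If some $N_i$ is positive, then (4.4), the Cauchy–Schwarz inequality, and (4.5) show that its last certificate satisfies

$$\frac1\gamma\ge\sum_i\frac{N_i^2}{192L\Lambda_i24^{-i}B}\ge\frac{(\sum_iN_i)^2}{960\,aLB}.$$

This certificate has $r\le2B_*$ and size greater than $2B_*$, so $\gamma>2a\mu B_*$. Therefore

$$\sum_iN_i\le k\sqrt{480B/B_*}.$$

Summing over the geometrically spaced values $B\le2B_*$, the sweeps use at most

$$847k+2(I+1)\big(1+\log_2(2304k^3)\big)\le897k$$

calls. But they stop only after $1000k$ calls, which is a contradiction. □

*Proof of Theorem 2.3.* The chosen certificate has $r\le S$, $\bar\gamma\le a\mu S$, and $\Lambda\ge2a$. By (4.1) and $\bar\ell(x^*)\le t^*$,

$$f(\bar x)\le t^*+\bar\gamma(R+24r)\le t^*+a\mu\big(R^2/4+25S^2\big).$$

Thus $t\le t^*+a\mu R^2/4$. Also $\|\bar x\|\le12S$ and $G(\bar x)\le6\mu S^2$.

For $h=\max\{(f-t)/a,G\}$, Lemma 4.1(b) gives $h(\hat x)\le h(u)+2\mu\|u\|^2$ for all $u\in X$. Taking $u=x^*$, we obtain

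$$f(\hat x)\le\max\{t,t^*\}+2a\mu R^2\le t^*+3a\mu R^2.$$

Taking $u=\bar x$ and using Lemma 4.4 when $b(\kappa)<\infty$, we obtain

$$G(\hat x)\le25\mu S^2+288\mu S^2\le10^6\,b(\kappa)\mu R^2.\qquad\square$$

## 5. Some examples

Write $\operatorname{err}=\max\{f(\hat x)-t^*,G(\hat x)\}$. Below, a bound is *attained* if it holds up to a constant factor with $O(k)$ calls. All lower bounds allow randomization and refer to unrestricted dimension.

**Example 5.1 (the form of the ISAP bound).** Let $k\ge200$ and $E\ge1$. Suppose that we require

$$\operatorname{err}\le E(1+\kappa)^2LR^2/k^2\qquad\text{whenever }E(1+\kappa)^2\le k^2.$$

Take $a=E$ and $b(\lambda)=E(1+\lambda)^2$, replacing values above $k^2$ by $\infty$. For $E\le k^2$, the integral in (1.4) equals

$$E^{-1/2}\log(k/\sqrt E).$$

Theorem 2.3 attains $E=(\log k)^{2/3}$. Conversely, if $E\le k$, Theorem 2.2 forces $E^{3/2}\ge(\log k)/(2C_0)$. The optimal order of $E$ is therefore $(\log k)^{2/3}$.

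If the objective error must instead be $O(LR^2/k^2)$, then $a$ is constant. The same calculation shows that the optimal factor $E$ in the violation bound has order $(\log k)^2$. This is exactly the dependence in (1.2).

Finally, replace $(1+\kappa)^2$ by $(1+\kappa)^p$ with $0<p<2$, and again take $a=E$. The integral is at least $((k^2/E)^{1/p}-1)/k$. Either $E>k^2/200$ or Theorem 2.2 applies, and in both cases

$$E=\Omega\big(k^{(2-p)/(1+p)}\big).$$

Any lower power of $1+\kappa$ thus costs a power of $k$.

**Example 5.2 (a known Slater constant).** Suppose that $\kappa\le\bar\kappa$ is known, where $1\le\bar\kappa\le k^3$. We require $\operatorname{err}\le ELR^2/k^2$ with $E\ge1$. Take $a=E$, with $b=E$ on $[0,\bar\kappa]$ and $b=\infty$ elsewhere. The integral is $\bar\kappa/\sqrt E$.

Theorem 2.3 attains $E=\bar\kappa^{2/3}$. Theorem 2.2 shows that $E>k^2/200$ or $E\ge(\bar\kappa/C_0)^{2/3}$. The optimal order of the error is therefore

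$$\bar\kappa^{2/3}LR^2/k^2.$$

This improves the factor $\bar\kappa$ given by an exact penalty with parameter $2\bar\kappa$. For $k\ge15$, the choice $a=b=k^2/200$ on all of $[0,\infty)$ also shows that no method guarantees $\operatorname{err}\le LR^2/200$ uniformly in $\kappa$, however large its budget.

**Example 5.3 (the exact rate $1/k^2$).** Let $\Phi:[0,\infty)\to[1,\infty)$ be nondecreasing. Consider the bound

$$\operatorname{err}\le\Phi(\kappa)LR^2/k^2\qquad\text{whenever }\Phi(\kappa)\le k^2.$$

It can be attained for all $k$, with constants depending only on $\Phi$, if and only if $\int_0^\infty\Phi^{-1/2}<\infty$.

For sufficiency, apply Theorem 2.3 with $a=\max\{1,\int_0^\infty\Phi^{-1/2}\}$ and with $b=\Phi$ wherever $\Phi\le k^2$. For necessity, fix $\bar\kappa$ and take $k$ large. Apply Theorem 2.2 with $a=C\Phi(0)$ and with $b=C\Phi$ on $[0,\bar\kappa]$, where $C$ absorbs the constants of the method. In both cases $b=\infty$ elsewhere. The resulting bound on $\int_0^{\bar\kappa}\Phi^{-1/2}$ does not depend on $\bar\kappa$.

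In particular, $\Phi(\kappa)=(1+\kappa)^2\log^q(3+\kappa)$, with $q\ge0$, is attainable exactly when $q>2$.

## Appendix A. Proof of Lemma 4.1

Let $m(u;y)$ be the maximum of the linearizations at $y$ of the functions defining $h$. It is convex in $u$, and

$$m(u;y)\le h(u)\le m(u;y)+\tfrac{L_h}2\|u-y\|^2.$$

Put $d_i=i/(2L_h)$ and $A_i=i(i+1)/(4L_h)$, so that $A_i=A_{i-1}+d_i$ and $L_hd_i^2\le A_i$. Let $\psi_0(u)=\frac12\|u-c\|^2$, and let $x_0=z_0$ minimize $\psi_0$ over $X$. For $i\ge1$, define

$$\begin{aligned}
y_i&=(A_{i-1}x_{i-1}+d_iz_{i-1})/A_i,&\psi_i&=\psi_{i-1}+d_i\,m(\cdot;y_i),\\
z_i&=\operatorname{argmin}_X\psi_i,&x_i&=(A_{i-1}x_{i-1}+d_iz_i)/A_i.
\end{aligned}$$

We show that $A_ih(x_i)\le\psi_i(z_i)$. This is clear for $i=0$. By strong convexity and induction,

$$\begin{aligned}
\psi_i(z_i)&\ge A_{i-1}h(x_{i-1})+\tfrac12\|z_i-z_{i-1}\|^2+d_i\,m(z_i;y_i)\\
&\ge A_i\,m(x_i;y_i)+\frac{A_i^2}{2d_i^2}\|x_i-y_i\|^2\ \ge\ A_ih(x_i).
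\end{aligned}$$

Consequently, for $u\in X$,

$$A_ih(x_i)+\tfrac12\|u-z_i\|^2\le\psi_i(u)\le A_ih(u)+\tfrac12\|u-c\|^2.\tag{A.1}$$

Take $x=x_N$. Let $\bar m=A^{-1}\sum_{i=1}^Nd_i\,m(\cdot;y_i)$ and $q=(c-z_N)/A$, and set

$$\ell(u)=\bar m(z_N)+\langle q,u-z_N\rangle.$$

Optimality of $z_N$ gives $\ell\le\bar m\le h$ on $X$. Moreover,

$$h(x)\le\psi_N(z_N)/A=\ell(c)-\tfrac A2\|q\|^2,$$

which is (a). Inequality (A.1) gives (b). If $u$ minimizes $h$ over $X$, it also gives $\|z_i-u\|\le\|c-u\|$ for every $i$. Since $x$ is a convex combination of the $z_i$ and $Aq=c-z_N$, part (c) follows. □
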